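# Minimax inference for Hüsler–Reiss block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a second-order condition with exponent $\beta$, tail dependence is classically estimated at the rate $n^{-\beta/(2\beta+1)}$. We determine when a block structure allows one to do better. We consider Hüsler–Reiss models with a bounded number of unknown clusters of size of order $m$, in a dimension that may be nearly exponential in $n$. If the margins are known and the second-order condition covers sets of four variables, we obtain the minimax rate for the precision matrix. It equals $(nm)^{-\beta/(2\beta+1)}$ for moderate $m$, although all the variables are tail dependent. For large $m$ it levels off at $n^{-\beta/(\beta+1)}$, $(n\log n)^{-1/2}$ or $n^{-\beta/2}$, according as $\beta<1$, $\beta=1$ or $\beta>1$. Both hypotheses are needed: under the usual condition on triples, or with unknown margins, the classical exponent cannot be improved for any $m$. When the margins share an unknown Pareto-type tail, the loss is confined to one scalar factor. We also find the minimax separation for recovering the partition. It beats the classical rate with ranks and a bivariate condition alone, and is attained by a convex program.

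## 1 Introduction

Inference for multivariate extremes uses only the largest observations of a sample. Retaining $k$ out of $n$ observations produces a stochastic error of order $k^{-1/2}$. It also produces a bias, which a second-order condition bounds by $(k/n)^\beta$. The best compromise is
$$\rho_n=n^{-\beta/(2\beta+1)}.$$
This rate is optimal for the tail index (Hall and Welsh, 1984) and for the stable tail dependence function (Drees and Huang, 1998). In the common case $\beta=1$ it is only $n^{-1/3}$.

In high dimensions, much attention has gone to the model of Hüsler and Reiss (1989) and to its precision matrix $\Theta$ (Engelke and Hitz, 2020; Hentschel et al., 2025). Capel et al. (2026) recently proposed to assume that $\Theta$ is block-structured. They estimate the matrix and the partition through a fusion penalty, and prove consistency in fixed dimension. Their simulations show a clear gain over the unstructured estimator, but their error bound is slower than the unstructured one. This leaves open the question that motivates the model: how much accuracy can a block structure buy?

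Existing theory does not answer it. The concentration bounds of Engelke et al. (2026) and the linearisations of Bücher et al. (2026) control many pairwise estimators at once, so that a large dimension costs little. The clustering guarantees of Boulin et al. (2023) and Boulin and Bücher (2025) also rest on entrywise bounds. None of these arguments turns the dimension into a gain. Such a gain is available for max-stable fields on a growing domain (Buhl et al., 2019), where distant sites are nearly independent. In a block model, by contrast, every pair of variables is tail dependent, and the same few events drive all the coordinates.

Our starting point is that one extreme event, observed across a large cluster, nearly determines the variogram inside that cluster. A suitable pooled statistic therefore has almost no variance in the limit model. Its actual variance is a tail functional of four variables, so the second-order condition bounds the variance as well as the bias. This changes the optimal rate.

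The paper makes three contributions. First, we find the minimax rate for $\Theta$, for every cluster size and every $\beta$, when the margins are known and the second-order condition covers quadruples. For large clusters and $\beta\ge1$, it is faster than $n^{-1/2}$. Second, we show that each of these two hypotheses is necessary for an improved exponent. In particular, the condition on triples used by Engelke et al. (2026) and Capel et al. (2026) is one variable short. The reason is algebraic: a non-negative polynomial of degree at most three has no cubic part. Third, we find the minimax separation for exact recovery of the partition. For large clusters it is $(\log d/n)^{\beta/(\beta+1)}$, and ranks suffice to attain it.

Several ingredients come from earlier work. The pooled statistic is a weighted and localised form of the empirical variogram of Engelke and Volgushev (2022); see Hu and Segers (2026) for a clipped form. The clustering step uses the relaxation of Peng and Wei (2007). Its diagonal correction and the deterministic part of its analysis follow Bunea et al. (2020), who found the minimax separation for sub-Gaussian block covariance models; see also Giraud and Verzelen (2018). The lower bound for unknown margins adapts the perturbation of Hall and Welsh (1984).

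Section 2 presents the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation

Let $V=\{1,\dots,d\}$, let $\mathbf 1$ be the vector of ones, and let $\Pi=I_d-\mathbf 1\mathbf 1^\top/d$. Operations and inequalities on vectors are componentwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and survival function are $\phi$ and $\bar\Phi$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Unless stated otherwise, constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the parameters $\beta,J,L,M,\kappa$ of Section 4.

### 2.2 Hüsler–Reiss distribution

For a covariance matrix $\Sigma$, let $N_\Sigma$ be the Gaussian law with covariance $\Sigma$ and means $-\Sigma_{ii}/2$. Let $\mathbf W\sim N_\Sigma$ have variogram $\Gamma_{ij}=\operatorname{Var}(W_i-W_j)$. On the logarithmic scale, the Hüsler–Reiss exponent measure is
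$$\Lambda(\cdot)=\int_{\mathbb R}e^{-t}\,\mathbb P(t\mathbf 1+\mathbf W\in\cdot)\,dt. \tag{1}$$
It depends on $\Sigma$ only through $\Gamma$ (Kabluchko et al., 2009). For non-empty $I\subset V$,
$$\Lambda(\mathbf z_I>\mathbf y)=R_I(e^{-\mathbf y}),\qquad R_I(\mathbf x)=\mathbb E\min_{i\in I}x_ie^{W_i}.$$
The function $R_I$ is homogeneous of degree one and 1-Lipschitz in each coordinate.

Let $\mathbf X$ have continuous margins $F_i$, and put $Z_i=-\log\{1-F_i(X_i)\}$. The vector $\mathbf X$ is in the domain of attraction of this model if $e^t\,\mathbb P(\mathbf Z_I>t\mathbf 1+\mathbf y)\to R_I(e^{-\mathbf y})$ as $t\to\infty$, for all $I$ and $\mathbf y$. The tail dependence coefficient of a pair is $\chi(\Gamma_{ij})$, where $\chi(x)=2\bar\Phi(\sqrt x/2)$ is decreasing and convex. The precision matrix $\Theta$ is the Moore–Penrose inverse of $\Sigma^\circ=-\Pi\Gamma\Pi/2$, which is assumed to have rank $d-1$.

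### 2.3 Hüsler–Reiss block model

Let $\mathcal C=\{C_1,\dots,C_K\}$ be a partition of $V$, with sizes $d_a$, labels $a(i)$ and $d\times K$ membership matrix $U$. The block model of Capel et al. (2026) assumes that
$$\Gamma_{ij}=\gamma_{a(i)a(j)},\qquad i\ne j,$$
for a symmetric $K\times K$ matrix $\gamma$. Equivalently, $\Theta$ is block-structured. We measure the separation of the clusters by
$$\Delta(\Gamma)=\min_{a\ne b}\Delta_{ab},\qquad \Delta_{ab}=\chi(\gamma_{aa})+\chi(\gamma_{bb})-2\chi(\gamma_{ab}),$$
with $\Delta(\Gamma)=\infty$ if $K=1$. Pooling relies on the following property.

**Proposition 1.** *Let $i\neq j$ belong to $C_a$. The image of $\Lambda$ under $\mathbf z\mapsto\big(z_i-z_j,\ (z_i+z_j,\mathbf z_{V\setminus\{i,j\}})\big)$ is a product measure whose first factor is $N(0,\gamma_{aa})$.*

## 3 Pooling procedure for Hüsler–Reiss block models

We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$. The procedure first estimates the partition and then the matrix $\gamma$. It uses the exponent $\beta$ and a lower bound $m\ge3$ on the cluster sizes. Whenever a step is undefined, its output is arbitrary.

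### 3.1 Penalised optimisation problem

Let $n'=\lfloor n/2\rfloor$, and let $\hat x_i$ be the $k$-th largest of $X_{1i},\dots,X_{n'i}$. We apply these thresholds to the second half of the sample:
$$\xi_{ti}=1\{X_{n'+t,i}>\hat x_i\},\qquad G=\frac1k\sum_{t=1}^{n'}\boldsymbol\xi_t\boldsymbol\xi_t^\top .$$
The matrix $G$ depends on the ranks only. Let $j(i)\neq i$ minimise $\max_{p\ne i,j}|G_{ip}-G_{jp}|$. Let $\hat G$ be $G$ with each diagonal entry $G_{ii}$ replaced by $G_{i\,j(i)}$. We solve
$$\max_B\ \{\operatorname{tr}(\hat GB)-\lambda\operatorname{tr}B\}\quad\text{such that}\quad B\succeq0,\quad B_{ij}\ge0,\quad B\mathbf 1=\mathbf 1. \tag{2}$$
The partition $\mathcal C$ is encoded by the feasible matrix $B^\star=U(U^\top U)^{-1}U^\top$, whose trace is $K$. The penalty thus encourages fusion, and $K$ need not be known. When the solution encodes a partition, we call this partition $\hat{\mathcal C}$.

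### 3.2 Pooled variogram

This step uses the standardised observations $\mathbf Z_t$. Put $v=\max(m^{-1},n^{-\beta})$, and let $r_n$ be the positive solution of
$$n\,r^2\int_0^{r^{1/\beta}}\frac{du}{u^\beta+v}=1. \tag{3}$$
Let $l_0=\lceil\beta^{-1}\log(1/r_n)\rceil$ and $l_1=\lceil\log n\rceil$. Define the weights $w_l=(e^{-\beta l}+v)^{-1}$ for integers $l_0\le l\le l_1$, and $w_l=0$ otherwise.

In a cluster $C_a$, the smallest index $o$ serves as an anchor. The other indices are grouped, in increasing order, into a set $\mathcal M_a$ of $\lfloor(d_a-1)/2\rfloor$ disjoint pairs. The *level* of observation $t$ is the integer $l(t)$ such that $l(t)<Z_{to}\le l(t)+1$. With $g(x)=(1-x^2)_+^3$ and $\psi(z_1,z_2)=g(z_1+z_2-2)\,g(z_1-z_2)$, set
$$\hat\mu_a=\frac{\sum_t w_{l(t)}\sum_{(i,j)\in\mathcal M_a}\psi\big(Z_{ti}-l(t),Z_{tj}-l(t)\big)\,(Z_{ti}-Z_{tj})^2}{\sum_t w_{l(t)}\sum_{(i,j)\in\mathcal M_a}\psi\big(Z_{ti}-l(t),Z_{tj}-l(t)\big)}. \tag{4}$$
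By Proposition 1, this ratio targets $\mu(\gamma_{aa})$, where
$$\mu(s)=\frac{\int x^2g(x)e^{-x^2/(2s)}dx}{\int g(x)e^{-x^2/(2s)}dx}.$$
The derivative of $\mu$ is a positive variance divided by $2s^2$. The *pooled variogram* is $\hat\gamma_{aa}=\mu^{-1}(\hat\mu_a)$.

### 3.3 Refitted estimators

For each $a\le b$, take the lexicographically first pair of distinct indices $i\in C_a$, $j\in C_b$. Put $\tilde\gamma_{ab}=\chi^{-1}(G_{ij})$, computed with $k=\lceil\rho_n^{-2}\rceil$. The *rank estimator* $\tilde\Theta$ is the precision matrix of the block variogram built from $\tilde\gamma$. The *pooled estimator* $\hat\Theta$ is defined in the same way, with $\hat\gamma_{aa}$ in place of $\tilde\gamma_{aa}$. Both are computed on the clusters of $\hat{\mathcal C}$.

## 4 Statistical framework

Fix $\beta>0$, $L>0$, $M\ge5$, $\kappa\ge2$ and an integer $J\ge2$. The dimension $d$ and the size $m$ may depend on $n$ in any way such that
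$$3\le m\le d\le\kappa m,\qquad \log d=o(n).$$
Throughout, $\mathbf X$ has continuous margins and lies in the domain of attraction of a Hüsler–Reiss block model.

**Assumption 1 (second-order condition of order $J$).** For all $I\subset V$ with $1\le|I|\le J$ and all $\mathbf y\in[0,\infty)^I$,
$$\big|\mathbb P(\mathbf Z_I>\mathbf y)-R_I(e^{-\mathbf y})\big|\le L\,e^{-(1+\beta)\min_iy_i}. \tag{5}$$

**Assumption 2.** Every cluster has at least $m$ elements, and $1/M\le\gamma_{ab}\le M$ for all $a,b$.

**Assumption 3.** For all $\mathbf z\in\mathbb R^K$ with zero sum, $-\mathbf z^\top\gamma\,\mathbf z/2\ge\|\mathbf z\|^2/M$.

For $J=3$, Assumption 1 is the second-order condition of Capel et al. (2026), written on the exponential scale. It imposes no rate of convergence on sets of more than $J$ variables. Assumption 3 says that the dependence between clusters is not degenerate. It is not needed for partition recovery.

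We say that *the margins are known* if the class of laws is restricted to standard exponential margins. All $O_{\mathbb P}$ statements are uniform over the class considered. The lower bounds require $L\ge L_0$, where $L_0$ depends only on $\beta$ and $J$, and we assume this from now on.

### 4.1 Concentration of the pooled variogram

Evaluating the integral in (3) gives, with $\bar m=\min(m,n^\beta)$,
$$r_n\asymp\begin{cases}(nm)^{-\beta/(2\beta+1)}&\text{if } m\le n^{\beta/(\beta+1)},\\[2pt] n^{-\beta/(\beta+1)}&\text{if } m>n^{\beta/(\beta+1)},\ \beta<1,\\[2pt] \{n\log(1+\bar m^2/n)\}^{-1/2}&\text{if } m>n^{\beta/(\beta+1)},\ \beta=1,\\[2pt] (n\,\bar m^{1-1/\beta})^{-1/2}&\text{if } m>n^{\beta/(\beta+1)},\ \beta>1.\end{cases}$$
Bounding the integrand by $1/v$ also shows that
$$r_n\ge(nm)^{-\beta/(2\beta+1)}\ge\rho_n/\sqrt m,\qquad n\,r_n^{1/\beta}\ge1/\rho_n\to\infty. \tag{6}$$

**Proposition 2.** *Under Assumption 1 with $J\ge4$ and Assumption 2, the pooled variogram of a true cluster satisfies $\hat\gamma_{aa}-\gamma_{aa}=O_{\mathbb P}(r_n)$.*

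Equation (3) can be read as a count of information. An event of tail probability $u$ measures $\gamma_{aa}$ with bias $u^\beta$ and variance $u^\beta+1/m$. Only events whose bias is below $r$ are used, and events rarer than $1/n$ are not observed.

### 4.2 Minimax rates for the precision matrix

A sequence $s_n$ is *attained* by an estimator if its error in spectral norm is $O_{\mathbb P}(s_n)$. It is a *lower bound* if, for some $c>0$ and all large $n$,
$$\inf_{\check\Theta}\ \sup\ \mathbb P\big(d^{-1}|\operatorname{tr}(\check\Theta-\Theta)|\ge c\,s_n\big)\ge1/4 .$$
Here the infimum is over all estimators and the supremum is over the class. A sequence with both properties is the *minimax rate*. Both $\|A\|_\infty$ and $d^{-1/2}\|A\|_F$ lie between $d^{-1}|\operatorname{tr}A|$ and $\|A\|$, so such a rate is minimax for these two losses as well.

**Theorem 1 (Minimax rates for the precision matrix).** *Consider the class of laws satisfying Assumptions 1–3.*

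*(i) If the margins are known and $J\ge4$, the minimax rate is $r_n$. It is attained by $\hat\Theta$.*

*(ii) If the margins are known and $J\le3$, then $\tilde\Theta$ attains $\rho_n$, and $\rho_nn^{-\alpha}$ is a lower bound for every $\alpha>0$.*

*(iii) If the margins are unknown, the minimax rate is $\rho_n$ for every $J$. It is attained by $\tilde\Theta$.*

*The lower bounds remain valid if any admissible partition is fixed and known.*

In the first regime of (i), a cluster of $m$ tail-dependent variables is worth $m$ independent samples. Passing from triples to quadruples changes the exponent, whereas passing from quadruples to any larger fixed order changes nothing.

**Remark 1.** The matrix $\Theta$ has $d-K$ eigenvalues of the form $2/\gamma_{aa}$, and these are the ones estimated at the fast rate. Its other $K-1$ positive eigenvalues are of order $1/m$, and $\hat\Theta$ estimates them with relative error $O_{\mathbb P}(\rho_n)$. The gain does not depend on their being small. By (6) and the proof of Lemma 1 below, the relative loss $d^{-1/2}\|(\Sigma^\circ)^{1/2}\hat\Theta(\Sigma^\circ)^{1/2}-\Pi\|_F$ is also $O_{\mathbb P}(r_n)$.

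The proof of (iii) shows that, with unknown margins, the overall scale of $\Theta$ is as hard to estimate as a tail index. For heavy-tailed margins with a common tail, this is the only obstruction.

**Corollary 1.** *Let Assumptions 2 and 3 hold, and let $\mathbf X>\mathbf 0$. Suppose that, for some unknown $\vartheta,x_0>0$, the vector $\vartheta^{-1}\log(\mathbf X/x_0)$ satisfies (5) in place of $\mathbf Z$, for $1\le|I|\le4$. Then there are an estimator $\check\Theta$ and a random scalar $\theta=1+O_{\mathbb P}(\rho_n)$ such that $\|\check\Theta-\theta^{-2}\Theta\|=O_{\mathbb P}(r_n)$.*

### 4.3 Partition recovery

We now drop Assumption 3 and allow the clusters to be close.

**Proposition 3.** *Let Assumptions 1 and 2 hold, let $\ell\ge\log d$, and put*
$$\tau=\Big(\frac kn\Big)^\beta+\frac\ell k+\sqrt{\frac{\ell}{km}}.$$
*There are constants $c,C$ with the following property. If $\tau\le c$ and $Cm\tau\le\lambda<m\Delta(\Gamma)/4$, then $B^\star$ is the unique solution of (2) with probability at least $1-e^{-\ell}$.*

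The last two terms of $\tau$ have the form found by Bunea et al. (2020) for sub-Gaussian vectors. Here they are obtained with estimated thresholds and with no condition beyond pairs. Optimising over $k$ gives a separation that no method can improve.

**Theorem 2 (Minimax separation).** *Let Assumptions 1 and 2 hold for any $J\geq 2$, let $d\ge2m$, and put*
$$\Delta_n=\Big(\frac{\log d}{n}\Big)^{\beta/(\beta+1)}+\Big(\frac{\log d}{nm}\Big)^{\beta/(2\beta+1)}.$$
*There are constants $c,C$ such that the following holds for large $n$.*

*(i) Take $k=\lceil n\Delta_n^{1/\beta}\rceil$ and $\lambda=Cm\Delta_n$. If $\Delta(\Gamma)\ge5C\Delta_n$, then $\mathbb P(\hat{\mathcal C}=\mathcal C)\ge1-1/d$, whatever the margins.*

*(ii) For every estimator of the partition, there is a law in the class, with known margins and $\Delta(\Gamma)\ge c\Delta_n$, under which it fails with probability at least $1/4$.*

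Thus ranks can separate clusters whose tail dependence coefficients differ by much less than $\rho_n$, the accuracy to which ranks can estimate these coefficients.

**Remark 2.** Max-stable Hüsler–Reiss vectors, which are simulated by Capel et al. (2026), satisfy Assumption 1 with $\beta=1$ for every $J$. Indeed $\mathbb P(\mathbf Z_I\le\mathbf y)=1-\Lambda(\mathbf z_I\not\le\mathbf y)+O(e^{-2\min y_i})$, with a constant depending only on $|I|$, and inclusion–exclusion gives (5). For $\beta=1$, the rate in Theorem 1(i) improves from $n^{-1/3}$ for bounded clusters to $n^{-1/2}$ at $m=\sqrt n$, and to $(n\log n)^{-1/2}$ at $m=n$.

## 5 Conclusion

A block structure can improve the exponent in the rate of convergence for tail dependence. For the partition, ranks and a bivariate condition are enough. For the whole precision matrix, the improvement requires knowledge of the marginal tails and control of quadruples.

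Some questions remain. The number of clusters is bounded here, and the tuning depends on the parameters of the class, in particular on $\beta$. We do not know whether the factor $n^{-\alpha}$ in Theorem 1(ii) can be removed. Finally, the estimators were chosen to make the proofs short, and we have not studied their numerical performance.

## A Proofs of the upper bounds

### A.1 Proof of Proposition 1

Use (1) with $\Sigma=\Sigma^\circ$, which is invariant under the transposition of $i$ and $j$. Then $W_i-W_j$ is centred with variance $\gamma_{aa}$. It is uncorrelated with $W_i+W_j$ and with every other coordinate, hence independent of them. Adding $t\mathbf 1$ does not change this difference. ∎

### A.2 Proof of Proposition 2

Write $r=r_n$. Suppose that $f(\mathbf z)=\int1\{\mathbf z>\mathbf y\}\,\varrho(d\mathbf y)$, where $\varrho$ is a finite signed measure on $[0,\infty)^I$ and $|I|\le4$. Integrating (5) gives, for $l\ge0$,
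$$\big|\mathbb Ef(\mathbf Z_I-l\mathbf 1)-e^{-l}\Lambda(f)\big|\le L\,\|\varrho\|_{TV}\,e^{-(1+\beta)l}. \tag{7}$$
This applies to $1_{(0,1]}$. It applies to $C^2$ functions of two variables with compact support in $[0,\infty)^2$, by taking $\varrho=\partial_1\partial_2f$. It also applies to tensor products of such functions.

Let $h(z_1,z_2)=\psi(z_1,z_2)\{(z_1-z_2)^2-\mu(\gamma_{aa})\}$. Both $\psi$ and $h$ are $C^2$, bounded by one and supported in $[0,2]^2$. By Proposition 1 and the definition of $\mu$, on distinct coordinates of $C_a$,
$$\Lambda(1_{(0,1]}\otimes h)=0,\qquad\Lambda(h\otimes h)=0,\qquad\Lambda(1_{(0,1]}\otimes\psi)\ge c .$$
The last bound holds because the integral is a positive continuous function of $\gamma_{aa}\in[1/M,M]$.

For one observation, let $\bar h_l$ and $\bar\psi_l$ be the averages of $h(Z_i-l,Z_j-l)$ and $\psi(Z_i-l,Z_j-l)$ over $\mathcal M_a$. Let $E_l=\{l<Z_o\le l+1\}$. For $l\ge l_0$ and large $n$, (7) yields
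$$|\mathbb E\,1_{E_l}\bar h_l|\le Cr\,e^{-l},\qquad \mathbb E\,\bar h_l^2\le Ce^{-l}\Big(e^{-\beta l}+\frac1m\Big),\qquad\mathbb E\,1_{E_l}\bar\psi_l\ge c\,e^{-l}. \tag{8}$$
In the second bound, products of distinct pairs are handled by (7). The squares are bounded by $1\{Z_i>l\}$, and $|\mathcal M_a|\ge m/4$.

We have $\hat\mu_a-\mu(\gamma_{aa})=N/A$, where $N$ and $A$ are sums of $n$ independent copies of $\sum_lw_l1_{E_l}\bar h_l$ and $\sum_lw_l1_{E_l}\bar\psi_l$. Comparison with the integral in (3) gives
$$n\sum_lw_le^{-l}\asymp r^{-2}.$$
Indeed, each term $w_le^{-l}$ is comparable to the integral over $[e^{-l-1},e^{-l}]$. The parts above $e^{-l_0}$ and below $e^{-l_1}$ are at most a constant times the first and last terms, since $e^{-\beta l_1}\le v$. The events $E_l$ are disjoint, so (8) gives
$$|\mathbb EN|\le Cr^{-1},\qquad\operatorname{Var}N\le n\sum_lw_l^2\,\mathbb E\bar h_l^2\le Cn\sum_lw_le^{-l}\le Cr^{-2}.$$
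Hence $N=O_{\mathbb P}(r^{-1})$.

It remains to bound $A$ from below. Fix $b\ge1$, and define $A'$ like $A$, with $v$ replaced by $v'=b^\beta v$ in the non-zero weights. Then $A\ge A'$ and $\mathbb EA'\ge c\,b^{-\beta}r^{-2}$. The summands of $A'$ lie in $[0,1/v']$, so $\operatorname{Var}A'\le\mathbb EA'/v'$.

Let $l^*$ be the smallest integer with $e^{-\beta l^*}\le\min(r,v')$. By (6), it lies between $l_0$ and $l_1$. Keeping only this level, we get for large $n$
$$v'\,\mathbb EA'\ge c\,ne^{-l^*}\ge c\min(nr^{1/\beta},b)=cb .$$
By Chebyshev's inequality, $A\ge c\,b^{-\beta}r^{-2}$ with probability at least $1-C/b$. Thus $1/A=O_{\mathbb P}(r^2)$ and $N/A=O_{\mathbb P}(r)$. Since $\mu'$ is bounded below on compact sets, the result follows. ∎

### A.3 Proof of Proposition 3

Put $\nu=\sqrt{\ell/k}$ and $\eta=(k/n)^\beta$. Both are small because $\tau\le c$. We use a number of Bernstein inequalities that is polynomial in $d$. As $\ell\ge\log d$, the constants can be chosen so that they all hold together with probability at least $1-e^{-\ell}$.

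Let $\mathcal X=(\chi(\Gamma_{ij}))_{i,j}$. It has unit diagonal and is positive semi-definite, being the Gram matrix of the functions $1\{z_i>0\}$ in $L^2(\Lambda)$. Let $\mathcal X_0$ be the same matrix with diagonal entries $\chi(\gamma_{a(i)a(i)})$, so that it is constant on blocks.

**Step 1: expansion of $\hat G$.** Let $s_i^2=n'\{1-F_i(\hat x_i)\}/k$ and $S=\operatorname{diag}(s_i)$. The variable $1-F_i(\hat x_i)$ is the $k$-th smallest of $n'$ uniform variables, so binomial tail bounds give $\max_i|s_i-1|\le C\nu$. From now on we condition on the first half of the sample, and write $\bar G$ for the conditional mean of $G$.

By (5), $\bar G_{ij}=R_{ij}(s_i^2,s_j^2)+O(\eta)$ for $i\neq j$, where
$$R_{ij}(x,y)=x\,\bar\Phi\Big(\frac{\sqrt{\Gamma_{ij}}}2+\frac{\log(x/y)}{\sqrt{\Gamma_{ij}}}\Big)+y\,\bar\Phi\Big(\frac{\sqrt{\Gamma_{ij}}}2+\frac{\log(y/x)}{\sqrt{\Gamma_{ij}}}\Big).$$
This function has bounded second derivatives near $(1,1)$. By symmetry and homogeneity, it agrees with $\chi(\Gamma_{ij})\sqrt{xy}$ to first order at that point. Since $\bar G_{ii}=s_i^2$,
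$$\bar G=S\mathcal XS+\mathcal E,\qquad\|\mathcal E\|_\infty\le C(\eta+\nu^2).$$
Bernstein's inequality gives $\|G-\bar G\|_\infty\le C\nu$, and therefore
$$e:=\|G-\mathcal X\|_\infty\le C(\nu+\eta). \tag{9}$$

For $i\in C_a$, the criterion defining $j=j(i)$ is at most $2e$, as is seen by trying another member of $C_a$. Choose $p\in C_a\setminus\{i,j\}$. Then $\mathcal X_{ip}=\chi(\gamma_{aa})$ and $\mathcal X_{jp}=\mathcal X_{ij}$, so $|G_{ij}-\chi(\gamma_{aa})|\le5e$. Consequently
$$\hat G=S\mathcal X_0S+(G-\bar G)+\mathcal E+\mathcal D, \tag{10}$$
where $\mathcal D$ is diagonal and $\|\mathcal D\|\le C(\nu+\eta)$.

**Step 2: contrasts between clusters.** Let $\mathbf c_a=\mathbf 1_{C_a}/d_a$. Fix $a\ne b$ and $i\in C_a$, and put $\mathbf u=\mathbf u_{ab}=\mathbf c_a-\mathbf c_b$ and $\sigma^2=\Delta_{ab}+1/m$. Then $\mathbf u^\top\mathcal X_0\mathbf u=\Delta_{ab}$ and $\mathcal X_0(\mathbf e_i-\mathbf c_a)=\mathbf 0$. The Cauchy–Schwarz inequality for $\mathcal X$ gives
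$$\|\mathcal X_0\mathbf u\|_\infty\le(\mathbf u^\top\mathcal X\mathbf u)^{1/2}+1/m\le C\sigma .$$
Let $\mathbf z$ be either $\mathbf u$ or $\mathbf e_i-\mathbf c_a$. Since $\|\mathbf z\|_1\le2$ and $\|(S-I_d)\mathbf z\|_1\le C\nu$,
$$\mathbf z^\top S\mathcal X_0S\mathbf u=\mathbf z^\top\mathcal X_0\mathbf u+O(\nu\sigma+\nu^2).$$
In particular $\mathbf u^\top\bar G\mathbf u\le C\sigma^2$, because $\tau\le\Delta_{ab}$.

The variables $(\mathbf z^\top\boldsymbol\xi_t)(\mathbf u^\top\boldsymbol\xi_t)$ are bounded by one, and their variances sum to at most $k\,\mathbf u^\top\bar G\mathbf u$. Bernstein's inequality gives $|\mathbf z^\top(G-\bar G)\mathbf u|\le C(\nu\sigma+\nu^2)$. Also $|\mathbf z^\top\mathcal D\mathbf u|\le C(\nu+\eta)/m$. By (10),
$$|\mathbf z^\top(\hat G-\mathcal X_0)\mathbf u|\le C\big(\sqrt{\tau\Delta_{ab}}+\tau\big)\le\Delta_{ab}/10,$$
provided the constant in the statement is large enough. Hence
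$$T_{ib}:=\tfrac12\mathbf u_{ab}^\top\hat G\mathbf u_{ab}+2(\mathbf e_i-\mathbf c_a)^\top\hat G\mathbf u_{ab}\ge\Delta(\Gamma)/4. \tag{11}$$

**Step 3: directions within clusters.** Let $Q=I_d-B^\star$. Since $Q\mathcal X_0=0$, we have $QS\mathcal X_0SQ=Q(S-I_d)\mathcal X_0(S-I_d)Q$, whose norm is at most $Cd\nu^2$. It follows that $\|Q\bar GQ\|\le C\{1+d(\eta+\nu^2)\}$. As $\|Q\boldsymbol\xi_t\|^2\le d$, the matrix Bernstein inequality (Tropp, 2012) gives
$$\|Q(G-\bar G)Q\|\le C\big(\nu\sqrt{d\,\|Q\bar GQ\|}+d\nu^2\big).$$
Together with (10) and $d\le\kappa m$, this yields $\|Q\hat GQ\|\le Cm\tau$. We may therefore assume that $\|Q\hat GQ\|\le\lambda/2$.

**Step 4: optimality of $B^\star$.** Let $B$ be feasible, and put $\pi_{ib}=\sum_{j\in C_b}B_{ij}$. Below, sums run over $i\in V$ and $b\ne a=a(i)$, and $\Xi=\sum\pi_{ib}$. Symmetry and $B\mathbf 1=\mathbf 1$ give
$$B^\star-B^\star BB^\star=\tfrac12\sum\pi_{ib}\,\mathbf u_{ab}\mathbf u_{ab}^\top,\qquad QBB^\star=-\sum\pi_{ib}\,(\mathbf e_i-\mathbf c_a)\mathbf u_{ab}^\top .$$
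Hence $\operatorname{tr}\{\hat G(B^\star-B)\}=\sum\pi_{ib}T_{ib}-\operatorname{tr}(\hat GQBQ)$. Moreover,
$$\operatorname{tr}B=\operatorname{tr}(QBQ)+\operatorname{tr}(B^\star B)\ge\operatorname{tr}(QBQ)+K-\Xi/m.$$
By (11) and Step 3, the objective at $B^\star$ exceeds the objective at $B$ by at least
$$\Xi\,\{\Delta(\Gamma)/4-\lambda/m\}+\tfrac\lambda2\operatorname{tr}(QBQ),$$
where the first term is absent if $K=1$. This is positive unless $\Xi=0$ and $QBQ=0$. In that case the two identities above give $B=B^\star$. ∎

### A.4 Proof of the upper bounds in Theorems 1 and 2

We first relate the error in $\Theta$ to the error in $\gamma$.

**Lemma 1.** *Let Assumptions 2 and 3 hold. Let $\Theta'$ be built from the same partition and a symmetric matrix $\gamma'$. If $\|\gamma'-\gamma\|_\infty\le c$, then*
$$\|\Theta'-\Theta\|\le C\max_a|\gamma'_{aa}-\gamma_{aa}|+C\,\|\gamma'-\gamma\|_\infty/m .$$

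*Proof.* We have $\Gamma=U\gamma U^\top-\operatorname{diag}(\gamma_{a(i)a(i)})$. On zero-sum vectors supported in $C_a$, the matrices $\Theta$ and $\Theta'$ therefore act as the scalars $2/\gamma_{aa}$ and $2/\gamma'_{aa}$. The remaining part of $\mathbf 1^\perp$ consists of the zero-sum vectors $\mathbf u$ that are constant on clusters, and it is invariant too.

For such a vector, $\mathbf z=U^\top\mathbf u$ has zero sum and $\|\mathbf z\|^2\ge m\|\mathbf u\|^2$. Assumption 3 gives $\mathbf u^\top\Sigma^\circ\mathbf u\ge\|\mathbf z\|^2/M$. Replacing $\gamma$ by $\gamma'$ changes this quadratic form by at most $K\|\gamma'-\gamma\|_\infty\|\mathbf z\|^2$, which is a relative change of $O(\|\gamma'-\gamma\|_\infty)$. The same relative bound holds for the inverses. Finally, $\Theta$ has norm at most $M/m$ on this subspace. ∎

For Theorem 2(i), the chosen $k$ gives $(k/n)^\beta\le2^\beta\Delta_n$, $(\log d)/k\le\Delta_n$ and $(\log d)/(km)\le\Delta_n^2$. Proposition 3 applies with $\ell=\log d$.

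For Theorem 1, Assumption 3 gives $\gamma_{ab}-(\gamma_{aa}+\gamma_{bb})/2\ge2/M$ for $a\neq b$. Since $\chi$ is convex and strictly decreasing, $\Delta(\Gamma)\ge c$. Tune (2) as in Theorem 2(i), with $\log d$ replaced by $\ell=\log(dn)=o(n)$. Then $\hat{\mathcal C}=\mathcal C$ with probability tending to one, so it suffices to study the estimators built on $\mathcal C$.

The argument for (9), applied to a single pair with $\ell$ a large constant, gives $\|\tilde\gamma-\gamma\|_\infty=O_{\mathbb P}(\rho_n)$. By Lemma 1, $\tilde\Theta$ attains $\rho_n$. If the margins are known and $J\ge4$, then Proposition 2, Lemma 1 and (6) give $\|\hat\Theta-\Theta\|=O_{\mathbb P}(r_n+\rho_n/m)=O_{\mathbb P}(r_n)$. ∎

### A.5 Proof of Corollary 1

The next lemma shows that (5) survives standardisation. It is also used for the lower bounds.

**Lemma 2.** *Suppose that a vector $\mathbf Y$ with continuous margins satisfies (5) in place of $\mathbf Z$, with a constant $L'\ge1$. Then its standardised version satisfies (5) with the constant $2^{1+\beta}(J+1)L'$.*

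*Proof.* Let $q=e^{-\min y_i}$ and $q_0=(2L')^{-1/\beta}$. If $q\ge q_0/2$, both terms on the left of (5) are at most $q\le2^{1+\beta}L'q^{1+\beta}$.

If $q<q_0/2$, choose $y_i'$ with $\mathbb P(Y_i>y_i')=e^{-y_i}$. Since $\mathbb P(Y_i>-\log x)\ge x/2$ for $x\le q_0$, we have $e^{-y_i'}\le2q$. Hence $|e^{-y_i'}-e^{-y_i}|\le L'(2q)^{1+\beta}$. It remains to apply the hypothesis at $\mathbf y'$ and the Lipschitz property of $R_I$. ∎

*Proof of Corollary 1.* Let $\mathbf Y=\vartheta^{-1}\log(\mathbf X/x_0)$. By Lemma 2, the results on $\hat{\mathcal C}$ and $\tilde\gamma$ apply. Let $k=\lceil\rho_n^{-2}\rceil$, and let $X_{(k)}$ be the $k$-th largest value of the first coordinate in the first half of the sample. By (5), the corresponding value of $Y_1$ is $\log(n'/k)+O_{\mathbb P}(\rho_n)$, and likewise for $2k$. With $\hat\vartheta=\log_2(X_{(k)}/X_{(2k)})$, we get
$$\hat\vartheta^{-1}\log(\mathbf X/X_{(k)})+\log(n'/k)\mathbf 1=\theta\mathbf Y+b\mathbf 1,\qquad\theta=1+O_{\mathbb P}(\rho_n),\quad b=o_{\mathbb P}(1).$$

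Compute (4) from these transformed vectors on the second half of the sample. Condition on the first half, with $|\theta-1|\le1/\log n$ and $|b|\le1$. In the proof of Proposition 2, replace $\mu(\gamma_{aa})$ by $\mu(\theta^2\gamma_{aa})$, each test function $f$ by $f(\theta\,\cdot)$, and each shift $l$ by $(l-b)/\theta$. The two null integrals remain null by Proposition 1. The shifts change by $O(1)$ for $l\le l_1$, so (8) still holds. Hence $\hat\gamma_{aa}=\theta^2\gamma_{aa}+O_{\mathbb P}(r_n)$. Since also $\tilde\gamma=\theta^2\gamma+O_{\mathbb P}(\rho_n)$, Lemma 1 applied to $\theta^2\gamma$ gives the result. ∎

## B Proofs of the lower bounds

We use two standard facts (Tsybakov, 2009, Chapter 2). If $nH^2(P_0,P_1)\le1/4$, every test between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ errs with probability at least $1/4$ under one of them. If $N$ laws are within Kullback–Leibler divergence $D$ of a common law, every rule for choosing among them errs with probability at least $1-(D+\log2)/\log N$ under one of them.

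### B.1 Construction of admissible laws

Let $T$ be standard exponential and let $\mathbf X=T\mathbf 1+\mathbf W$, where $\mathbf W$ has law $Q_t$ given $T=t$. For two such constructions, revealing $T$ gives
$$H^2(P_0,P_1)\le\int_0^\infty e^{-t}H^2(Q_t^0,Q_t^1)\,dt, \tag{12}$$
and the same holds for the Kullback–Leibler divergence. Put $\Omega(\mathbf w)=\min\{1,e^{-(2+\beta)\max_iw_i}\}$.

**Lemma 3.** *Let $\Sigma_{ii}\le4$ for all $i$, and let the margins of each $Q_t$ be continuous. Suppose that, for all $|I|\le J$, $t\ge0$ and $\mathbf w\in\mathbb R^I$,*
$$|Q_t(\mathbf W_I>\mathbf w)-N_\Sigma(\mathbf W_I>\mathbf w)|\le A\,e^{-\beta t}\,\Omega(\mathbf w). \tag{13}$$
*Then $\mathbf X$ satisfies Assumption 1 for the variogram of $\Sigma$, with a constant depending only on $A$, $\beta$ and $J$.*

*Proof.* Let $\bar y=y_j$ be the largest coordinate of $\mathbf y$. By (1), $|\mathbb P(\mathbf X_I>\mathbf y)-R_I(e^{-\mathbf y})|$ is at most
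$$A\int_0^\infty e^{-(1+\beta)t}\,\Omega(\mathbf y-t\mathbf 1)\,dt+\int_{-\infty}^0e^{-(1+\beta)t}N_\Sigma(W_j>\bar y-t)\,dt .$$
Extending both integrals to $\mathbb R$ bounds this by $(2A+\int e^{(1+\beta)w_j}dN_\Sigma)\,e^{-(1+\beta)\bar y}$. Lemma 2 concludes. ∎

In every application below, (13) also holds for all $I\subset V$ with a constant depending on $n$ and $d$. Hence the whole vector lies in the required domain of attraction. If the competing laws have the same margins, one transformation standardises them all, so they are admissible with known margins.

We check (13) with the following observation. Let $\Sigma(s)\succeq I_d/2$ be affine in $s$, with a fixed diagonal bounded by 4 and with slopes bounded by one. Then
$$\Big|\frac{d^p}{ds^p}N_{\Sigma(s)}(\mathbf W_I>\mathbf w)\Big|\le C_{\beta,|I|}\,\Omega(\mathbf w),\qquad p=1,2. \tag{14}$$
Indeed, the derivatives of the density are the density times polynomials with bounded coefficients.

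Fix any admissible partition. For $|s|\le1/2$, put
$$\Sigma_s=(1+s)I_d+(1-s)\mathbf 1\mathbf 1^\top+UU^\top .$$
Its diagonal is 3, and its variogram has $\gamma_{aa}=2+2s$ and $\gamma_{ab}=4+2s$. Assumptions 2 and 3 hold. The positive eigenvalues of the precision matrix $\Theta_s$ decrease with $s$, and $d-K\ge2d/3$ of them equal $1/(1+s)$. Hence
$$d^{-1}\operatorname{tr}(\Theta_0-\Theta_\delta)\ge\delta/2,\qquad0<\delta\le1/4. \tag{15}$$
In each proof below, $t_0$ is defined by $e^{-\beta t_0}=\delta$.

### B.2 Proof of the lower bound in Theorem 1(i)

The idea is to let the within-cluster variogram fluctuate from one event to the next. A centred fluctuation of size $e^{-\beta t/2}$ is admissible, because it affects (13) only at second order.

Let $\delta=c_0r_n$ with $c_0\in(0,1)$, and let $\zeta$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. For $\iota\in\{0,1\}$, let $Q_t^\iota$ be the mixture of the laws $N_{\Sigma_S}$, where
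$$S=\iota\,\delta\,1\{t>t_0\}+\tfrac14e^{-\beta t/2}\zeta .$$
We have $|\mathbb ES-\iota\delta|\le e^{-\beta t}$ and $\mathbb E(S-\iota\delta)^2\le2e^{-\beta t}$. Taylor's formula and (14) give (13) with $\Sigma=\Sigma_{\iota\delta}$. The margins do not depend on $\iota$.

The two conditional laws agree for $t\le t_0$. For $t>t_0$ we have two bounds. First, the square root of the density of $\zeta$ has a square-integrable derivative. Revealing $S$ therefore gives $H^2(Q_t^0,Q_t^1)\le C\delta^2e^{\beta t}$. Second, $-2\delta\Sigma_s\preceq\Sigma_{s+\delta}-\Sigma_s\preceq2\delta\Sigma_s$, so the divergence between the corresponding Gaussian laws is at most $Cd\delta^2$. Revealing $\zeta$ therefore gives $H^2(Q_t^0,Q_t^1)\le Cm\delta^2$. By (12), with $u=e^{-t}$,
$$nH^2(P_0,P_1)\le Cn\int_0^{\delta^{1/\beta}}\min\{1,\ \delta^2u^{-\beta},\ \delta^2m\}\,du .$$
The range $u\le c_0^{1/\beta}/n$ contributes at most $Cc_0^{1/\beta}$. On the remaining range, $\min(u^{-\beta},m)\le2c_0^{-1}/(u^\beta+v)$, so (3) bounds the contribution by $Cc_0$. For small $c_0$ the total is at most $1/4$, and (15) concludes. ∎

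### B.3 Proof of the lower bound in Theorem 1(ii)

We now hide a much larger fluctuation from all triples, by randomising the shape of the noise as well as its variance. This rests on an algebraic lemma.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $\omega_1,\omega_2,\omega_3$, and let $p_j=\omega_1^j+\omega_2^j+\omega_3^j$. Fix an integer $D\geq2$. Let $\mathcal R$ be the finite-dimensional algebra of real symmetric polynomials modulo terms of degree greater than $D$. For a polynomial $P$ in one variable, put $F_P=P(\omega_1)P(\omega_2)P(\omega_3)$.

**Lemma 4.** *There are polynomials $P_1,\dots,P_N$ with $P_j(0)=1$ such that every $f\in\mathcal R$ can be written as*
$$f=\sum_{j=1}^Nq_j(e_1)\,F_{P_j}\quad\text{in }\mathcal R .$$
*The polynomials $q_j$ can be chosen to depend linearly on $f$, with $q_j(0)>0$ for all $j$ when $f=1$.*

*Proof.* Consider the convex cone generated in $\mathcal R/e_1\mathcal R$ by all $F_P$ with $P(0)=1$. It contains $1=F_1$, and we claim that $1$ is an interior point. Otherwise there is a non-zero linear form $\varphi$ on $\mathcal R$ that vanishes on $e_1\mathcal R$ and at $1$, and is non-negative at every such $F_P$.

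Take $P=1+xA$, where $A(0)=0$ and $x\in\mathbb R$. Then $\varphi(F_P)$ is a non-negative polynomial in $x$, of degree at most three, which vanishes at zero. Its linear and cubic coefficients must vanish:
$$\varphi\big(A(\omega_1)+A(\omega_2)+A(\omega_3)\big)=0,\qquad\varphi\big(A(\omega_1)A(\omega_2)A(\omega_3)\big)=0 .$$
The first identity gives $\varphi(p_j)=0$ for all $j\ge1$. By polarisation, the second shows that $\varphi$ vanishes on $e_3\mathcal R$. Modulo $e_1$ and $e_3$ we have $p_{2j}=2(-e_2)^j$, as is seen by evaluating at $(\omega,-\omega,0)$. So $\varphi$ vanishes on all monomials in $e_1,e_2,e_3$. This is a contradiction, and the claim follows.

Choose finitely many $F_P$ spanning $\mathcal R/e_1\mathcal R$. Subtracting a small multiple of their sum from $1$ leaves a point of the cone. We obtain a spanning family $F_{P_1},\dots,F_{P_N}$ and positive numbers $\pi_j$ such that $1=\sum\pi_jF_{P_j}$ modulo $e_1$.

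Any $f\in\mathcal R$ is a linear combination of the $F_{P_j}$ plus a term $e_1f'$. Apply the same decomposition to $f'$, and continue. The process stops because $e_1^{D+1}=0$. Do this on a basis of $\mathcal R$ containing $1$, starting from the weights $\pi_j$ for $f=1$, and extend by linearity. ∎

*Proof of the lower bound.* It suffices to take $J=3$ and to prove the bound $\rho_nn^{-2\alpha}$ when $0<2\alpha<\beta/(2\beta+1)$. Choose $D$ with $\alpha D\ge4\beta+2$. In this proof, constants may depend on $D$. Put
$$\varepsilon=n^{-\alpha},\qquad\delta=c_0(\varepsilon^4/n)^{\beta/(2\beta+1)}\ge c_0\rho_nn^{-2\alpha},\qquad\tau=\delta/\varepsilon^2\to0 .$$
For $\iota\in\{0,1\}$, let $f_\iota$ be the expansion of $\exp\{\iota\tau(p_2-e_1^2)/2\}$ up to degree $D$. Let $q_j^\iota$ be the polynomials that Lemma 4 associates with $f_\iota$. The coefficients of $q_j^1-q_j^0$ are $O(\tau)$.

**Step 1: two laws that are close in every dimension.** For a polynomial $P$, let $\phi_P=P(-\varepsilon\,d/dx)\phi$. Its Laplace transform is $P(\varepsilon\omega)e^{\omega^2/2}$. On the interval $\mathcal J=[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$ we have $\varepsilon^p|\phi^{(p)}|\le C_p\varepsilon^{p/2}\phi$. Hence, for large $n$, all the functions $\phi_{P_j}$ and $\phi_{q_j^\iota}$ lie between $c\phi$ and $C\phi$ on $\mathcal J$.

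Draw $(S,\zeta)\in\{1,\dots,N\}\times\mathcal J$ with density proportional to $(j,x)\mapsto\phi_{q_j^\iota}(x)$. Given $(S,\zeta)$, let $Y_1-\zeta,\dots,Y_d-\zeta$ be independent, with density proportional to $\phi_{P_S}$ on $\mathcal J$. Let $\mathcal Q_\iota$ be the law of $\mathbf Y$.

Only the law of $(S,\zeta)$ depends on $\iota$, and the likelihood ratio of its two versions is uniformly $1+O(\tau)$. Therefore, whatever the dimension,
$$H^2(\mathcal Q_0,\mathcal Q_1)\le C\tau^2. \tag{16}$$

**Step 2: their trivariate margins.** Let $g_s$ be the centred Gaussian density on $\mathbb R^3$ with covariance $(1+s)I_3+(1-s)\mathbf 1\mathbf 1^\top$. Its Laplace transform is $\exp\{(p_2+e_1^2)/2+s(p_2-e_1^2)/2\}$.

Removing the restrictions to $\mathcal J$ and the normalisations changes the density of $(Y_1,Y_2,Y_3)$ by $O(e^{-1/(3\varepsilon)})$ in $L^1$. Here we use $P_j(0)=1$ and $\sum_jq_j^\iota(0)=f_\iota(\mathbf 0)=1$. The resulting signed density is
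$$\sum_j\int\phi_{q_j^\iota}(x)\prod_{i=1}^3\phi_{P_j}(y_i-x)\,dx=\Big\{\sum_jq_j^\iota(e_1)F_{P_j}\Big\}(-\varepsilon\nabla)\,g_0(\mathbf y),$$
as is checked by taking Laplace transforms.

By Lemma 4, the polynomial in braces equals $f_\iota$ plus terms of degree greater than $D$ with bounded coefficients. These terms contribute $O(\varepsilon^D)$ in $L^1$. Moreover, $f_\iota(-\varepsilon\nabla)g_0$ is the Taylor polynomial of order $\lfloor D/2\rfloor$ of $s\mapsto g_s$, evaluated at $s=\iota\tau\varepsilon^2=\iota\delta$. Since $\delta\le\varepsilon^2$, its remainder is also $O(\varepsilon^D)$ in $L^1$. Thus every trivariate margin of $\mathcal Q_\iota$ is within $O(\varepsilon^D)$ of $g_{\iota\delta}$ in total variation.

**Step 3: equal univariate margins.** Let $h_\iota$ be the common marginal density of $\mathcal Q_\iota$. Both $h_0$ and $h_1$ are within $O(\varepsilon^D)$ of the $N(0,2)$ density in $L^1$, and both are bounded by a constant multiple of it.

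Add to $\mathcal Q_\iota$ the image of the measure $(h_{1-\iota}-h_\iota)_+(x)\,dx$ under $x\mapsto x\mathbf 1$, and normalise. The two new laws have the same margins, proportional to $\max(h_0,h_1)$. They differ from the old ones by $O(\varepsilon^D)$ in total variation.

For $\mathbf Y$ drawn from the new law, let $Q^\iota$ be the law of $W_i=Y_i+\zeta_{a(i)}-3/2$, where $\zeta_1,\dots,\zeta_K$ are independent standard normal variables, independent of $\mathbf Y$. By (16), $H^2(Q^0,Q^1)\le C(\tau^2+\varepsilon^D)$. For $|I|\le3$, the difference $|Q^\iota(\mathbf W_I>\mathbf w)-N_{\Sigma_{\iota\delta}}(\mathbf W_I>\mathbf w)|$ is at most $C\varepsilon^D$. It is also at most $C\,\Omega(\mathbf w)^2$, by the Gaussian tails of the margins. Taking the geometric mean, it is at most
$$C\varepsilon^{D/2}\,\Omega(\mathbf w)\le n^{-2\beta}\,\Omega(\mathbf w) \tag{17}$$
for large $n$.

**Step 4: conclusion.** Let $t_1=2\log n$, which exceeds $t_0$ for large $n$. Define
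$$Q_t^\iota=\begin{cases}N_{\Sigma_0}&\text{if } t\le t_0,\\ Q^\iota&\text{if } t_0<t\le t_1,\\ N_{\Sigma_{\iota\delta}}&\text{if } t>t_1.\end{cases}$$
By (14) and (17), condition (13) holds with $J=3$ and $\Sigma=\Sigma_{\iota\delta}$, and its constant depends only on $\beta$. The margins do not depend on $\iota$. By (12),
$$nH^2(P_0,P_1)\le Cn\delta^{1/\beta}(\tau^2+\varepsilon^D)+2/n\le Cc_0^{2+1/\beta}+o(1).$$
For small $c_0$ this is at most $1/4$, and (15) concludes. ∎

### B.4 Proof of the lower bound in Theorem 1(iii)

Let $\delta=c_0\rho_n$. The first law is that of $T\mathbf 1+\mathbf W$, with $\mathbf W\sim N_{\Sigma_0}$ independent of $T$. It is admissible by Lemma 3.

For the second, let $T^*=T-\delta(t_0-T)_+$ and $\mathbf X^*=T^*\mathbf 1+\mathbf W^*$, with $\mathbf W^*\sim N_{(1+\delta)^2\Sigma_0}$ independent of $T$. For every real $s$,
$$0\le e^{-s}-\mathbb P(T^*>s)\le(e^{-s}-1)_++e^{-s}\delta(t_0-s)_+\le(1+1/\beta)\,e^{-(1+\beta)s}.$$
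Substitute $s=\max_{i\in I}(y_i-W_i^*)$ and take expectations. This shows that $\mathbf X^*$ satisfies (5) for every $I$. By Lemma 2 it is admissible, and its precision matrix is $(1+\delta)^{-2}\Theta_0$. The normalised traces of the two precision matrices differ by at least $\delta/2$.

Since the margins are unknown, we may divide $\mathbf X^*$ by $1+\delta$ and add a constant. This gives the law of $T'\mathbf 1+\mathbf W$, where
$$T'=T-\frac{\delta}{1+\delta}(T-t_0)_+ .$$
The laws of $T$ and $T'$ agree below $t_0$. Their excesses over $t_0$ are exponential with rates $1$ and $1+\delta$. Hence $nH^2\le Cne^{-t_0}\delta^2=Cc_0^{2+1/\beta}$, which is at most $1/4$ for small $c_0$. ∎

### B.5 Proof of Theorem 2(ii)

Let $\delta=c_0\Delta_n$. For a partition $\mathcal C$ into two clusters of size at least $m$, put $\Sigma_{\mathcal C}=(1-\delta)I_d+\delta UU^\top$. Then $\gamma_{aa}=2-2\delta$ and $\gamma_{12}=2$, so $\Delta(\Gamma)\ge c\delta$. Take $Q_t=N_{I_d}$ for $t\le t_0$ and $Q_t=N_{\Sigma_{\mathcal C}}$ for $t>t_0$. By (14) and Lemma 3 this law is admissible, and its margins do not depend on $\mathcal C$.

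Fix $\mathcal C$ and $j\in C_2$. Exchanging $j$ with an element of $C_1$ produces at least $m$ distinct partitions $\mathcal C'$. The matrix $\Sigma_{\mathcal C}^{-1}$ is block-diagonal, and its off-diagonal entries in block $a$ equal $-\delta/[(1-\delta)\{1+\delta(d_a-1)\}]$. The two covariance matrices have the same determinant, so
$$\mathrm{KL}(N_{\Sigma_{\mathcal C'}}\,\|\,N_{\Sigma_{\mathcal C}})=\tfrac12\operatorname{tr}\{\Sigma_{\mathcal C}^{-1}(\Sigma_{\mathcal C'}-\Sigma_{\mathcal C})\}=\sum_{a=1}^2\frac{\delta^2(d_a-1)}{(1-\delta)\{1+\delta(d_a-1)\}}\le4\min(\delta,\kappa m\delta^2).$$
The divergence between the samples is therefore at most $4n\delta^{1/\beta}\min(\delta,\kappa m\delta^2)$.

Since $\delta$ is at most $2c_0$ times one of the two terms of $\Delta_n$, this divergence is at most $Cc_0\log d$. For small $c_0$, it is at most $(\log m)/10$. The error probability is then at least $9/10-\log2/\log3>1/4$. ∎
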